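# The price of kurtosis in sampled Lévy-driven state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an equidistantly sampled Lévy-driven state space model, the limit covariance matrix of the Whittle estimator contains a correction term which is linear in the fourth cumulant of the driver. We study how much of this term other estimators can avoid. For bounded jumps of small intensity $\lambda$, in any smooth identifiable model, none of it can be avoided to first order: the local minimax risk is at least the Whittle variance minus $O(\lambda^2)$. For a large fourth cumulant $\kappa$, we construct a bivariate model in which the Whittle estimator of a coefficient has variance of order $\kappa$, and every estimator has worst-case variance at least of order $\sqrt\kappa$. The square root is optimal among models in which the covariance matrix of the driver is a free nuisance parameter and a controllability condition holds. For these we construct an estimator of the coefficients whose asymptotic variance is $O(1+\int|z|^3\nu(dz))$, where $\nu$ is the unknown Lévy measure.

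**Keywords** CARMA process, Fisher information, fourth cumulant, minimax lower bound, state space model, Whittle estimator

## 1 Introduction

Continuous-time state space models describe a linear system independently of the times at which it is observed. For matrices $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times d}$, $C\in\mathbb R^{m\times N}$ and a centered Lévy process $L$ with covariance matrix $\Sigma_L$ and Lévy measure $\nu$, we consider the stationary solution of
$$dX_t=AX_t\,dt+B\,dL_t,\qquad Y_t=CX_t. \tag{1}$$
The observations are $Y_\Delta,\dots,Y_{n\Delta}$ with $\Delta$ fixed. After a change of time scale, $\Delta=1$.

Fasen-Hartmann and Mayer (2020) proved that the Whittle estimator for (1) is asymptotically normal under a fourth moment condition. Its limit covariance matrix is the Gaussian one plus a correction term which depends on $\nu$. Cohen and Lindner (2013) had found a term of this kind for the sample autocorrelations of continuous-time moving averages. No such term appears for the coefficients of discrete-time VARMA models with i.i.d. noise (Dunsmuir and Hannan 1976). There, as in many classical problems (Park et al. 2013), Gaussian noise is least favorable. One may therefore ask whether the correction is a defect of the Whittle estimator or a property of the sampled model.

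To our knowledge this question has not been answered. Schlemm and Stelzer (2012) and, for renewal sampling, Bosserhoff et al. (2026) derive limit laws for particular second-order estimators. The information bounds of Aït-Sahalia and Jacod (2008) and Trabs (2015) concern directly observed Lévy processes. Belomestny et al. (2019) estimate the Lévy measure of a sampled moving average with known kernel. Recke and Hansen (2026) estimate the drift of a fully observed Ornstein–Uhlenbeck process from higher cumulants of its stationary law.

The answer depends on the size of the fourth cumulant. Put $\mu_p=\int|z|^p\nu(dz)$.

- For a Brownian motion with bounded jumps of small intensity, every estimator pays the whole correction term to first order (Theorem 1).
- In an explicit bivariate model there are drivers with $\Sigma_L=I_2$ and arbitrarily large $\mu_4$ for which the Whittle variance has order $\mu_4$, and no estimator achieves an order below $\sqrt{\mu_4}$ (Theorem 2).
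- If $\Sigma_L$ is a free nuisance parameter and a controllability condition holds, one estimator of the coefficients has asymptotic variance $O(1+\mu_3)=O(1+\sqrt{\mu_4})$ for all drivers with $\mu_3<\infty$ (Theorem 3).

Section 2 collects the assumptions and the known results. The lower bounds are stated in Section 3 and the estimator is constructed in Section 4. The proofs are given in Sections 5 and 6.

### Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm, and $\langle x\rangle=1+|x|$. The Moore–Penrose inverse of $M$ is $M^+$, and $\mathbb S_N$ is the space of symmetric $N\times N$ matrices. Gradients are row vectors. The positive constants $\mathfrak c,\mathfrak C$ may differ between occurrences, and $\asymp$ denotes equality up to such constants. The true parameter is usually omitted.

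## 2 Preliminaries

The sampled state satisfies $X_k=e^AX_{k-1}+N_k$ with i.i.d. noise $N_k=\int_{k-1}^ke^{A(k-s)}B\,dL_s$. Let $\Sigma_N$ and $\Gamma_X$ be the covariance matrices of $N_1$ and $X_0$. With $\Phi(\omega)=\sum_{j\ge0}Ce^{Aj}e^{-ij\omega}$, the spectral density of $(Y_k)$ is $f=\frac1{2\pi}\Phi\Sigma_N\Phi^H$.

**Assumption A.**

- (A1) $\Theta\subset\mathbb R^r$ is compact and $\vartheta_0$ is an interior point. The matrices $A,B,C,\Sigma_L$ are $C^3$ functions of $\vartheta$.
- (A2) For all $\vartheta$, $\Sigma_L$ is positive definite, $C$ has rank $m$, and $(A,B,C)$ is minimal. The eigenvalues $z$ of $A$ satisfy $\Re z<0$ and $|\Im z|<\pi$.
- (A3) The map $\vartheta\mapsto f(\cdot,\vartheta)$ is injective, and so is its derivative at $\vartheta_0$.

These are the assumptions of Fasen-Hartmann and Mayer (2020) without the fourth moment condition. They imply that $\Sigma_N$ and $f$ are positive definite. Moreover, $A$ is the principal logarithm of $e^A$, hence a polynomial in $e^A$. Controllability and observability therefore carry over from $A$ to $e^A$. Define
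$$\mathcal I[i,j]=\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}(f^{-1}\partial_if\,f^{-1}\partial_jf)\,d\omega,\qquad G_i=\frac1{8\pi^2}\int_{-\pi}^{\pi}\Phi^Hf^{-1}(\partial_if)f^{-1}\Phi\,d\omega,$$
$$\mathcal K(\nu)[i,j]=\int_0^1\!\!\int (x^\top G_ix)(x^\top G_jx)\big|_{x=e^{As}Bz}\,\nu(dz)\,ds .$$

**Proposition 1** (Fasen-Hartmann and Mayer 2020, Theorems 1 and 2). *Under Assumption A the Whittle estimator $\widehat\vartheta_n$ is strongly consistent. If $\mu_4<\infty$, then $\sqrt n(\widehat\vartheta_n-\vartheta_0)\overset{\mathcal D}\to\mathcal N(0,\Sigma_W)$ with*
$$\Sigma_W=\mathcal I^{-1}+\mathcal I^{-1}\mathcal K(\nu)\mathcal I^{-1}. \tag{2}$$

We have expressed the fourth cumulant of $N_1$ through $\nu$. For $N>1$, the Gaussian fourth moment, written $3\Sigma_N\otimes\Sigma_N$ in that paper, has to be read as the sum over the three pairings in Isserlis' formula.

**Lemma 1.** *Let (A2) hold. Keep $A,C$ fixed and perturb $B\Sigma_LB^\top$ in the direction $E\in\mathbb S_N$. The derivative of $f$ vanishes if and only if $E=AZ+ZA^\top$ for some $Z\in\mathbb S_N$ with $CZ=0$.*

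*Proof.* Let $Z$ be the unique solution of $AZ+ZA^\top=E$. Since $A\Gamma_X+\Gamma_XA^\top=-B\Sigma_LB^\top$, the autocovariance at lag $h\in\mathbb N_0$ has derivative $-Ce^{Ah}ZC^\top$. By observability, all these vanish if and only if $ZC^\top=0$. ∎

We also use the van Trees inequality (Gill and Levit 1995). Let a family of densities be smooth in $s\in[-\delta,\delta]$ with bounded Fisher information $\mathcal J(s)$, and put $p_\delta(s)=\delta^{-1}\cos^2(\pi s/2\delta)$. Then, for every statistic $T$ and all $a,b\in\mathbb R$,
$$\sup_{|s|\le\delta}\mathbb E_s(T-a-bs)^2\ge \frac{b^2}{\int\mathcal Jp_\delta+\pi^2/\delta^2}. \tag{3}$$

## 3 Lower bounds

In this section $T_n$ denotes an arbitrary statistic based on $Y_1,\dots,Y_n$. It may use the Lévy measure.

### 3.1 Drivers close to a Brownian motion

Let $\nu_0$ be a finite Lévy measure with bounded support. For small $\lambda\geq0$, consider the driver with Lévy measure $\lambda\nu_0$ and Gaussian covariance matrix $\Sigma_L(\vartheta)-\lambda\int zz^\top\nu_0(dz)$. The correction term in (2) is then linear in $\lambda$.

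**Theorem 1.** *Let Assumption A hold. There are $\lambda_0,\mathfrak C>0$ such that, for this driver, all $\lambda\le\lambda_0$ and all unit vectors $c\in\mathbb R^r$,*
$$\lim_{\delta\downarrow0}\,\liminf_{n\to\infty}\,\inf_{T_n}\sup_{|\vartheta-\vartheta_0|\le\delta}n\,\mathbb E_\vartheta(T_n-c^\top\vartheta)^2\;\ge\; c^\top\Sigma_Wc-\mathfrak C\lambda^2 .$$

**Remark 1.** Consider the CARMA(2,1) model with $A=\operatorname{diag}(-1,-2)$, $B(\theta)=e^{A\theta}(1,1)^\top$, $C=(1,1)$ and unknown variance. The proofs of Lemma 2 and Theorem 2(a) below also apply to this model. They show that Assumption A holds near $\theta=0$ and that the correction for $\theta$ is strictly positive for every $\nu_0\ne0$. Thus Brownian motion is not least favorable even for a univariate moving average coefficient.

### 3.2 Drivers with a large fourth cumulant

Consider the bivariate model with parameter $\vartheta=(\theta,\Sigma_L)$ and
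$$A=\begin{pmatrix}-1&0&0\\0&-2&0\\0&0&-3\end{pmatrix},\quad B(\theta)=\begin{pmatrix}1&e^{-\theta}\\1&e^{-2\theta}\\1&0\end{pmatrix},\quad C=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix}. \tag{4}$$
Here $B(\theta)=(b_1,e^{A\theta}b_2)$ with $b_1=(1,1,1)^\top$ and $b_2=(1,1,0)^\top$.

**Lemma 2.** *Let $\Theta$ be a sufficiently small compact product neighborhood of $(0,I_2)$. Then (4) satisfies Assumption A, and Assumption B below, at every interior point.*

Fix $\Theta_*=[-\theta_*,\theta_*]$ with $\Theta_*\times\{I_2\}$ in the interior of $\Theta$. For $R\ge1$ let $L^R=(W,J^R)^\top$. Here $W$ is a standard Brownian motion, and $J^R$ is an independent compound Poisson process with intensity $R^{-2}$ and equally likely jumps $\pm R$. Then
$$\Sigma_L=I_2,\qquad \mu_p=R^{p-2}.$$

**Theorem 2.** *Let (4) be driven by $L^R$. With constants independent of $R$ and $n$, the following holds.*

*(a) The asymptotic variance of the Whittle estimator of $\theta$ is $\asymp R^2$, uniformly on $\Theta_*$.*

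*(b) For every $n$, $\ \inf_{T_n}\sup_{\theta\in\Theta_*}\mathbb E_\theta(T_n-\theta)^2\ge\mathfrak c\min(1,R/n)$.*

*(c) If $\sqrt n(T_n-\theta)\overset{\mathcal D}\to\mathcal N(0,v(\theta))$ for all $\theta\in\Theta_*$, then $v(\theta)\ge\mathfrak cR$ for almost all $\theta\in\Theta_*$.*

**Remark 2.** A jump that occurs $s$ time units before an observation contributes $\pm Re^{A(s+\theta)}b_2$ to the state. A change of $\theta$ can therefore be absorbed into the unobserved jump time, except for jumps within about $1/R$ of a sampling time. These have intensity of order $R^{-3}$, and each carries information of order at most $R^2$.

## 4 An estimator of optimal order

**Assumption B.**

- (B1) $\Theta=\Theta_1\times\Theta_2$ and $\vartheta=(\theta,\Sigma_L)$, where $\Theta_2$ has interior points in $\mathbb S_d$. The matrices $A,B,C$ depend only on $\theta$.
- (B2) The pair $(A,\Gamma_XC^\top)$ is controllable at $\vartheta_0=(\theta_0,\Sigma_0)$.

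**Remark 3.** Condition (B2) holds for minimum phase models, that is, if $C(zI_N-A)^{-1}B$ is injective for $\Re z>0$. Indeed, let $A^\top x=\alpha x$ with $x\neq0$. Then $B^\top x\ne0$, and the Lyapunov equation gives $C\Gamma_Xx=C(-\alpha I_N-A)^{-1}B\Sigma_0B^\top x\ne0$.

### 4.1 Definition of the estimator

Let $\mathbf Y_k=(Y_k^\top,\dots,Y_{k+N}^\top)^\top$, and let $\mathcal O_\theta$ have the block rows $C(\theta)e^{A(\theta)j}$, $j=0,\dots,N$. With $\mathrm{pr}=(I_m,0,\dots,0)$, put
$$M_\theta=C(\theta)^+\mathrm{pr}+\big(I_N-C(\theta)^+C(\theta)\big)\mathcal O_\theta^+ .$$
Then
$$M_\theta\mathcal O_\theta=I_N,\qquad C(\theta)M_\theta=\mathrm{pr}. \tag{5}$$
The first estimating function is of Yule–Walker type and carries the information on $A$ and $C$:
$$U_n(\theta)=(I-\mathcal O_\theta M_\theta)\,\frac1{n-2N}\sum_{k=N+1}^{n-N}\mathbf Y_k\mathbf Y_{k-N}^\top .$$

The information on $B$ is carried by the quadratic forms in
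$$\mathcal Q_\theta=\{Q\in\mathbb S_N:\ B(\theta)^\top QB(\theta)=0,\ \ x^\top QA(\theta)x=0\text{ for all }x\in\ker C(\theta)\}.$$
Used directly, they would produce a variance of order $\mu_4$, so we cut them off at a bounded distance from their zero sets. Let $P(\theta)$ be the positive definite solution of
$$A(\theta)^\top P+PA(\theta)=-C(\theta)^\top C(\theta).$$
Project a fixed orthonormal basis of $\mathbb S_N$ orthogonally onto $\mathcal Q_\theta$ and multiply by $\frac12\min_{\Theta_1}\lambda_{\min}(P)$. This gives matrices $Q_j(\theta)$ which span $\mathcal Q_\theta$. Suppressing $j$ and $\theta$, set
$$q(x)=x^\top Q_jx,\qquad a_0(x)=\sqrt{x^\top Px},\qquad a_1(x)=\sqrt{x^\top (P+Q_j)x}.$$
Fix a real even Schwartz function $\phi$ with $\phi(0)=1$ and compactly supported Fourier transform. For $\ell\in[1,\infty]$ define
$$K_{\theta,\ell}=q\,\big[\phi(a_1-a_0)+\phi(a_1+a_0)-\phi(2a_0)\big]\,\phi(a_0/\ell),\qquad F_{\theta,\ell}(x)=-\nabla K_{\theta,\ell}(x)A(\theta)x. \tag{6}$$
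For $\ell<\infty$, Lemma 3 below shows that $F_{\theta,\ell}(x)=\int e^{iu^\top x}\widehat F_{\theta,\ell}(u)\,du$, with $\widehat F_{\theta,\ell}$ supported in a fixed ball. Let $\widehat\varphi_n$ be the empirical characteristic function of $\mathbf Y_1,\dots,\mathbf Y_{n-N}$, and let $\ell_n=\log n$. The second estimating function has one component for each $j$:
$$V_n(\theta)=\int\widehat F_{\theta,\ell_n}(u)\,\log\widehat\varphi_n(M_\theta^\top u)\,du .$$
We use the distinguished logarithm on a fixed centered closed ball $\mathbb B$ containing all arguments, and set $V_n=0$ if $\widehat\varphi_n$ has a zero in $\mathbb B$.

Put $\Psi_n=(\operatorname{vec}U_n,V_n)$, and let $\widehat\theta_n$ be the Whittle estimator of $\theta$. The estimator $\widetilde\theta_n$ is a minimizer of
$$|\Psi_n(\theta)|+n^{-1/4}|\theta-\widehat\theta_n| \tag{7}$$
over a finite $1/n$-net of $\Theta_1$. It uses neither $\nu$ nor a bound on its moments.

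### 4.2 The asymptotic variance

**Theorem 3.** *Let Assumptions A and B hold. For every centered driver with covariance matrix $\Sigma_0$ and $\mu_3<\infty$,*
$$\sqrt n(\widetilde\theta_n-\theta_0)\overset{\mathcal D}\longrightarrow\mathcal N(0,\widetilde\Sigma),\qquad \operatorname{tr}\widetilde\Sigma\le\mathfrak C(1+\mu_3).$$
*The constant does not depend on the driver and can be chosen locally uniformly in $\vartheta_0$.*

For $p\geq3$, Hölder's inequality gives $\mu_3\le(\operatorname{tr}\Sigma_0)^{(p-3)/(p-2)}\mu_p^{1/(p-2)}$. Together with Theorem 2(c) for $R=\kappa^{1/(p-2)}$, this yields the minimax order.

**Corollary 1.** *Let $p\ge3$ and $\kappa\ge1$. Consider (4) with $\theta\in\Theta_*$ and all drivers with $\Sigma_L=I_2$ and $\mu_p\le\kappa$. Among the estimators satisfying $\sqrt n(T_n-\theta)\overset{\mathcal D}\to\mathcal N(0,v_T(\theta,L))$ on this class,*
$$\inf_{T}\,\sup_{\theta,L}\,v_T(\theta,L)\asymp\kappa^{1/(p-2)} .$$
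*The estimator $\widetilde\theta_n$ attains this order for all $p$ and $\kappa$. For $p=4$ the order is $\sqrt\kappa$, whereas that of the Whittle estimator is $\kappa$.*

**Remark 4.** Theorem 3 concerns $\theta$ only, not $\Sigma_L$. We do not determine the exact constant in Corollary 1, nor the worst-case order for models with $d=1$.

## 5 Proofs for the lower bounds in Section 3

### 5.1 Proofs of Section 3.1

*Proof of Theorem 1.* Let $t=\mathcal I(\vartheta_0)^{-1}c$. A dot denotes the derivative in the direction $t$ at a point $\vartheta$ near $\vartheta_0$. All constants are uniform in $\vartheta$, $n$ and small $\lambda$.

Put $\zeta=(\zeta_0,\dots,\zeta_n)=(X_0,N_1,\dots,N_n)$, and let $\zeta^J$ be the part of $\zeta$ generated by the compensated jumps. The stacked sample is $y=\mathbf\Phi\zeta$, where $\mathbf\Phi$ has the blocks $Ce^{A(j-k)}1_{\{j\ge k\}}$. Let $\Gamma$ and $\Gamma_G$ be the covariance matrices of $y$ and of its Gaussian part, and set
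$$\Omega=\tfrac12\Gamma^{-1}\dot\Gamma\Gamma^{-1},\qquad\Omega_G=\tfrac12\Gamma_G^{-1}\dot\Gamma_G\Gamma_G^{-1}.$$
The matrices $\Gamma$ and $\Gamma_G$ are block Toeplitz. Their symbols are uniformly positive definite and differ, together with their derivatives, by $O(\lambda)$. Hence $\Gamma_G^{-1},\Omega,\Omega_G$ are bounded in operator norm, as are $\mathbf\Phi$ and $\dot{\mathbf\Phi}$, and $\|\Omega-\Omega_G\|\le\mathfrak C\lambda$.

**Step 1.** Let $S$ be the score of $y$ and $S_0=y^\top\Omega y-\mathbb E[y^\top\Omega y]$. We show
$$\mathbb E(S-S_0)^2\le\mathfrak C(1+n\lambda^2). \tag{8}$$
The law of the jumps of $L$ does not depend on $\vartheta$. Given these jumps, $y$ is Gaussian with mean $g=\mathbf\Phi\zeta^J$. Thus $S=\mathbb E[S_1\mid y]$ for the centered variable
$$S_1=(y-g)^\top\Omega_G(y-g)+\dot g^\top\Gamma_G^{-1}(y-g)-\operatorname{tr}(\Omega_G\Gamma_G).$$
Up to an additive constant, $S_1-S_0$ equals
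$$y^\top(\Omega_G-\Omega)y-g^\top\Omega_G(2y-g)+\dot g^\top\Gamma_G^{-1}(y-g)=\sum_{k,l=0}^n\alpha_k^\top H_{kl}\beta_l .$$
Here $\alpha_k=(\lambda\zeta_k,\zeta_k^J,\dot\zeta_k^J)$, $\beta_k=(\zeta_k,\zeta^J_k)$ and $\|H\|\le\mathfrak C$. The pairs $(\alpha_k,\beta_k)$ are centered and independent.

Now condition on $\zeta$, which determines $y$. The diagonal terms remain independent. The other terms become $\mathbb E[\alpha_k|\zeta_k]^\top H_{kl}\mathbb E[\beta_l|\zeta_l]$, and they are uncorrelated for different sets $\{k,l\}$. Since $\sum_l|H_{kl}|^2\le\mathfrak C$, we obtain
$$\mathbb E(S-S_0)^2\le\mathfrak C\sum_{k=0}^n\big\|\mathbb E\big[|\alpha_k|\langle\beta_k\rangle\,\big|\,\zeta_k\big]\big\|_2^2 .$$
The term $k=0$ is bounded. For $k\ge1$, let $\tau$ be the number of jumps in $(k-1,k]$. Then
$$|\alpha_k|\langle\beta_k\rangle\le\mathfrak C\big(\lambda+\tau1_{\{\tau\ge2\}}+1_{\{\tau=1\}}\big)(\tau+\langle\zeta_k\rangle)^2 .$$
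The first two contributions are $O(\lambda)$ in $L^2$, because $\tau$ is Poisson with mean $O(\lambda)$ and the jumps are bounded.

For the third, note that $\zeta_k$ has a non-degenerate Gaussian density given $\tau=0$. Given $\tau=1$, its density is a mixture of bounded translates of that density. Bayes' formula gives $\mathbb P(\tau=1\mid\zeta_k)\le\mathfrak C\lambda e^{\mathfrak C|\zeta_k|}$. Every exponential moment of $\zeta_k$ is uniformly bounded, so (8) follows.

**Step 2.** Put $i_n=\frac12\operatorname{tr}((\Gamma^{-1}\dot\Gamma)^2)$. Then $\mathbb E[SS_0]=\operatorname{tr}(\Omega\dot\Gamma)=i_n$ and $\mathbb ES_0^2=i_n+k_n$, with the fourth cumulant term
$$k_n=\lambda\sum_{k=1}^n\int_0^1\!\!\int\big(x^\top(\mathbf\Phi^\top\Omega\mathbf\Phi)_{kk}\,x\big)^2\big|_{x=e^{As}Bz}\,\nu_0(dz)\,ds+O(1).$$
The Fisher information of $y$ is therefore
$$\mathcal J_n=\mathbb ES^2=i_n-k_n+\mathbb E(S-S_0)^2 .$$

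We use the following fact (Gutiérrez-Gutiérrez and Crespo 2012). Take a product of block Toeplitz matrices with continuous symbols, where factors with positive definite symbols may be inverted. It differs by $o(\sqrt n)$ in Frobenius norm from the block Toeplitz matrix of the corresponding product of symbols. Hence
$$\frac{i_n}n\to t^\top\mathcal It,\qquad\frac1n\sum_{k=1}^n\Big|(\mathbf\Phi^\top\Omega\mathbf\Phi)_{kk}-\sum_it_iG_i\Big|^2\to0 .$$
With (8), we get $\mathcal J_n\le\mathfrak Cn$ and, at each $\vartheta$,
$$\limsup_{n\to\infty}\mathcal J_n/n\le t^\top\mathcal It-\lambda\, t^\top\mathcal K(\nu_0)t+\mathfrak C\lambda^2 .$$

**Step 3.** Apply (3) along $\vartheta_0+st$ with $b=c^\top t=t^\top\mathcal I(\vartheta_0)t$, and use $b^2/x\ge2b-x$ for $x>0$. By Fatou's lemma and the continuity of $\mathcal I$ and $\mathcal K$ in $\vartheta$, the left-hand side in Theorem 1 is at least
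$$b+\lambda\,t^\top\mathcal K(\nu_0)t-\mathfrak C\lambda^2=c^\top\Sigma_Wc-\mathfrak C\lambda^2. \qquad ∎$$

### 5.2 Proofs of Section 3.2

*Proof of Lemma 2.* The matrix $A$ is diagonal with distinct eigenvalues, $b_1$ has no zero entry and $C$ has no zero column. This gives (A2). At $(0,I_2)$, the second column of $\Gamma_XC^\top$ is $(\frac14,\frac15,\frac16)^\top$, which gives (B2) nearby.

The vector $x=(1,-1,0)^\top$ spans $\ker C$, and $B(0)^\top x=0$. Suppose that the derivative of $f$ at $(0,I_2)$ vanishes in the direction $(t,S)$. By Lemma 1, for some $\alpha\in\mathbb R$,
$$t(Ab_2b_2^\top+b_2b_2^\top A)+B(0)SB(0)^\top=\alpha(Axx^\top+xx^\top A).$$
Multiplying by $x^\top$ and $x$ gives $0=-12\alpha$. Multiplying by $x$ alone then gives $tb_2=0$. So $t=0$ and $S=0$. Finitely many autocovariances thus form an immersion at $(0,I_2)$, and (A3) holds on a neighborhood. ∎

*Proof of Theorem 2.* (a) Put $G=\sum_i\mathcal I^{-1}[1,i]G_i$ and $\gamma(s)=(e^{As}b_2)^\top Ge^{As}b_2$. By (2),
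$$\Sigma_W[1,1]=\mathcal I^{-1}[1,1]+R^2\int_\theta^{\theta+1}\gamma(s)^2\,ds .$$
Since $\Phi$ does not depend on $\theta$, we have $\operatorname{tr}(G_i\,\partial_\theta\Sigma_N)=\mathcal I[i,1]$. Consequently,
$$\gamma(\theta+1)-\gamma(\theta)=\operatorname{tr}(G\,\partial_\theta\Sigma_N)=1.$$
The integral is therefore positive, and it is continuous in $\theta\in\Theta_*$.

(b) The sample is a function of $(X_0,N_1,\dots,N_n)$ which does not involve $\theta$. By (3), it suffices to show that the Fisher information of this larger experiment satisfies
$$\mathcal J_n\le\mathfrak C(1+n/R). \tag{9}$$
Given the jumps, $X_0$ is Gaussian with a fixed non-singular covariance matrix. The derivative of its mean has bounded second moment, so $X_0$ contributes $O(1)$. Further,
$$N_1=Z+\sum_{i=1}^\tau\epsilon_i\,g(s_i+\theta),\qquad g(s)=Re^{As}b_2 .$$
Here $Z\sim\mathcal N(0,\Gamma_Z)$, with $\Gamma_Z$ fixed and non-singular because $(A,b_1)$ is controllable. The number $\tau$ is Poisson with mean $R^{-2}$, the $\epsilon_i$ are random signs, and the $s_i$ are uniform on $[0,1]$. All these variables are independent.

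We integrate by parts in the jump times, a device due to Carlen and Pardoux (1990). Let
$$h(s)=(1-Rs)_++(1-R(1-s))_+ .$$
Since $h(0)=h(1)=1$, every $\chi\in C^1[0,1]$ satisfies $\int_0^1\chi'=\int_0^1(h'\chi+h\chi')$. On the conditional Gaussian density of $N_1$, the derivative $\partial_\theta$ acts as $\sum_i\partial_{s_i}$. Applying the identity to each $s_i$ shows that the score of $N_1$ is $\mathbb E[S_1\mid N_1]$, where
$$S_1=\sum_{i=1}^\tau\Big(h'(s_i)+\epsilon_ih(s_i)\,g'(s_i+\theta)^\top\Gamma_Z^{-1}Z\Big).$$
Given $Z$, this is a compound Poisson sum with centered terms. Hence
$$\mathbb ES_1^2\le R^{-2}\int_0^1\big(h'^2+\mathfrak CR^2h^2\big)\,ds\le\mathfrak C/R,$$
which proves (9).

(c) Let $n\ge R$ and $\delta_n=\varepsilon\sqrt{R/n}$. By (9), for a small constant $\varepsilon>0$, the laws at $\theta$ and $\theta+2\delta_n$ have total variation distance at most $1/2$. So $\pi_n(\theta)=\mathbb P_\theta(|T_n-\theta|\ge\delta_n)$ satisfies
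$$\pi_n(\theta)+\pi_n(\theta+2\delta_n)\ge1/2.$$
Integrate over an arbitrary interior subinterval of $\Theta_*$ and use dominated convergence. This shows that $\lim_n\pi_n(\theta)\ge1/4$ almost everywhere. Chebyshev's inequality for the limit law gives $v(\theta)\ge\varepsilon^2R/4$. ∎

## 6 Proofs for the estimator in Section 4

Assumptions A and B hold throughout, and $\mu_3<\infty$. The constants do not depend on $\nu$ or $\ell$, and they are locally uniform in $\vartheta_0$. We write $Dg(x)=\nabla g(x)Ax$.

### 6.1 Auxiliary results

The orthogonal complement of $\mathcal Q_\theta$ is the range of
$$(S,Z)\mapsto B(\theta)SB(\theta)^\top+A(\theta)Z+ZA(\theta)^\top,\qquad S\in\mathbb S_d,\ Z\in\mathbb S_N,\ C(\theta)Z=0. \tag{10}$$
By Lemma 1 and (A3), this map is injective at $\theta_0$, hence nearby. So the $Q_j(\theta)$ are continuously differentiable on a small closed ball $\mathcal U$ around $\theta_0$. At $\theta_0$, define
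$$w(x)=1+\frac{|Dq(x)|}{\langle x\rangle+|q(x)|},\qquad\mathcal E(x)=|x|\,w(x).$$
Note that $w=1$ on $\ker C$.

**Lemma 3.** *(a) The function $K=K_{\theta,\ell}$ is even in $x$ and smooth in $(x,P,Q_j,\ell^{-2})$. It vanishes on the range of $B(\theta)$, and $F=F_{\theta,\ell}$ vanishes on $\ker C(\theta)$.*

*(b) For $\theta\in\mathcal U$,*
$$|\nabla K|\le\mathfrak C|x|,\quad|\partial_\theta K|\le\mathfrak C|x|^2,\quad|\nabla^2K|\le\mathfrak C\langle x\rangle,\quad|\partial_\theta\nabla K|\le\mathfrak C|x|\langle x\rangle .$$
*For $\theta=\theta_0$, moreover, $|F|+|\nabla F|\le\mathfrak C\langle x\rangle w(x)$.*

*(c) For $\ell<\infty$, $F$ is a Schwartz function and $\widehat F$ is supported in a fixed ball. For $\theta\in\mathcal U$, $\int(|\widehat F|+|\partial_\theta\widehat F|)\,du\le\mathfrak C\ell^{N+3}$.*

*Proof.* (a) Write $\phi(a)=\int\cos(sa)\widehat\phi(s)\,ds$. Then
$$\phi(a_1-a_0)+\phi(a_1+a_0)=2\int\cos(sa_1)\cos(sa_0)\widehat\phi(s)\,ds. \tag{11}$$
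So $K$ is $q$ times an entire function of $(q,a_0^2,\ell^{-2})$. The form $q$ vanishes on the range of $B(\theta)$. The derivatives of $q$ and $a_0^2$ along $A(\theta)x$ are $2x^\top Q_jA(\theta)x$ and $-|C(\theta)x|^2$. Both vanish on $\ker C(\theta)$.

(b) For $|x|\le1$, the bounds follow from (a). For $|x|\ge1$, put
$$\delta=a_1-a_0,\qquad\sigma=(a_1+a_0)\phi(a_0/\ell),\qquad\phi_1(s)=s\phi(s).$$
The difference $K-\phi_1(\delta)\sigma$ and its derivatives decay rapidly, uniformly in $\ell$. The $k$-th derivatives in $x$ of $\delta,\sigma,\partial_\theta\delta,\partial_\theta\sigma$ are $O(|x|^{1-k})$. This gives the first four bounds. Since $\phi_1$ is a Schwartz function, the identity
$$D(\phi_1(\delta)\sigma)=\phi_1'(\delta)\,\sigma D\delta+\phi_1(\delta)D\sigma$$
and its gradient give
$$|F|+|\nabla F|\le\mathfrak C+\mathfrak C|x|\,\frac{1+|D\delta|}{1+|\delta|}.$$
The last bound now follows from $|\delta|\asymp|q|/|x|$ and $(a_1+a_0)D\delta=Dq-\delta\,D(a_1+a_0)$.

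(c) The function $\cos(sa_i(x))$ is bounded on $\mathbb R^N$ and entire of exponential type at most $\mathfrak C|s|$. By the Paley–Wiener–Schwartz theorem, its spectrum lies in a ball of radius $\mathfrak C|s|$. By (11), $K/q$ is a superposition of products of at most three such functions, with bounded $s$. Differentiation and multiplication by polynomials do not enlarge the spectrum.

The factor $\phi(a_0/\ell)$ makes $F$ a Schwartz function, and $|F|+|\partial_\theta F|\le\mathfrak C\langle x\rangle^3\langle x/\ell\rangle^{-N-4}$. Integrating this bound proves the last claim. ∎

The envelope $\mathcal E$ may grow quadratically, but a trajectory of $e^{As}$ passes quickly through the region where it does. This is why a third moment suffices.

**Lemma 4.** *(a) We have $w(x+y)\le\mathfrak C\langle y\rangle w(x)$ and $\mathcal E(x+y)\le\mathfrak C(\langle y\rangle\mathcal E(x)+\langle x\rangle\mathcal E(y))$.*

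*(b) For all $x$, $\ \int_0^1\mathcal E(e^{As}x)^2\,ds\le\mathfrak C(|x|^2+|x|^3)$.*

*(c) If $Z$ is centered and infinitely divisible with Lévy measure $\nu_Z$ and $\mathbb E|Z|^2\le\mathfrak C$, then*
$$\mathbb E\,\mathcal E(Z)^2\le\mathfrak C\Big(\mathbb E|Z|^2+\int\mathcal E^2\,d\nu_Z\Big).$$

*Proof.* (a) The functions $h_0=q/\langle\cdot\rangle$ and $h_1=Dq/\langle\cdot\rangle$ are Lipschitz, and $w=1+|h_1|/(1+|h_0|)$. The first claim follows from
$$|h_1(x+y)|\le|h_1(x)|+\mathfrak C|y|,\qquad1+|h_0(x)|\le\mathfrak C\langle y\rangle(1+|h_0(x+y)|).$$
For the second, we may assume $|y|\le|x|$, so that $|x+y|\le2|x|$.

(b) Let $h(s)=q(e^{As}x)/\langle x\rangle$. On $[0,1]$ we have $|h'|+|h''|\le\mathfrak C|x|$ and $w(e^{As}x)^2\le\mathfrak C(1+h'^2/(1+h^2))$. Moreover,
$$\int_0^1\frac{h'^2}{1+h^2}\,ds=\big[h'\arctan h\big]_0^1-\int_0^1h''\arctan h\,ds\le\mathfrak C|x| .$$

(c) Write $Z=x_0+\sum_{i=1}^\tau x_i$, where the compound Poisson sum collects the jumps of norm greater than one. The cumulants of $x_0$ up to order four are $O(\mathbb E|Z|^2)$. Since $w(x)\le\mathfrak C\langle x\rangle$, it follows that $\mathbb E\,\mathcal E(x_0)^2\le\mathfrak C\,\mathbb E|Z|^2$. Applying (a) at the longest $x_i$ gives
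$$\mathcal E(Z)^2\le\mathfrak C(\tau+1)^2\sum_{i=0}^\tau\mathcal E(x_i)^2\prod_{l\ne i}\langle x_l\rangle^2 .$$
Put $\beta=\int_{|x|>1}\langle x\rangle^2\,d\nu_Z\le4\mathbb E|Z|^2$. The expectation of the right-hand side is at most
$$\mathfrak C\sum_{k\ge0}\frac{(k+1)^2}{k!}\Big(\beta^k\,\mathbb E\,\mathcal E(x_0)^2+k\beta^{k-1}\,\mathbb E\langle x_0\rangle^2\int\mathcal E^2\,d\nu_Z\Big). \qquad ∎$$

**Lemma 5.** *Let $\xi_k=g(N_{k+N},N_{k+N-1},\dots)$ be centered with $\|\xi_0\|_2\le\varrho$. Suppose that, for all $k\ge N$, $\xi_k$ lies within $L^2$ distance $\varrho e^{-\mathfrak ck}$ of a function of $N_1,\dots,N_{k+N}$. Then $n^{-1/2}\sum_{k=1}^n\xi_k$ is asymptotically centered normal, and its variance is at most $\mathfrak C\varrho\|\xi_0\|_2$ for all $n$.*

*Proof.* The approximation of $\xi_k$ is independent of $\xi_{-N}$, so $|\operatorname{Cov}(\xi_{-N},\xi_k)|\le\varrho\|\xi_0\|_2e^{-\mathfrak ck}$. This gives the variance bound. The central limit theorem holds for functions of an i.i.d. sequence whose $L^2$ approximation errors by finite blocks are summable (Billingsley 1968, Theorem 21.1). ∎

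In every application below, the approximation is obtained by replacing $X_0$ by $0$.

### 6.2 The estimating functions

Let $Z$ be centered and infinitely divisible, with Gaussian covariance matrix $S_Z$ and Lévy measure $\nu_Z$. For smooth even $g$ with $g(0)=0$, put
$$\Lambda_Z(g)=\tfrac12\operatorname{tr}(S_Z\nabla^2g(0))+\int g\,d\nu_Z .$$
For Schwartz functions, the Lévy–Khintchine formula gives $\Lambda_Z(g)=\int\widehat g(u)\log\mathbb Ee^{iu^\top Z}du$. For quadratic forms, $\Lambda_Z(g)=\mathbb Eg(Z)$. Since $\Lambda_{X_0}(g)=\int_0^\infty\Lambda_{L_1}(g\circ e^{As}B)\,ds$, we also have, for Schwartz functions,
$$\Lambda_{X_0}(-Dg)=\Lambda_{L_1}(g\circ B). \tag{12}$$

Write $\mathbf Y_k=\mathcal OX_k+\eta_k$. The vector $\eta_k$ is a linear function of $N_{k+1},\dots,N_{k+N}$, and its first block is zero. By (5), $M_\theta\eta_k\in\ker C(\theta)$.

After shrinking $\mathcal U$, the matrix $\Xi_\theta=M_\theta\mathcal O$ is invertible on $\mathcal U$. It satisfies $\Xi_{\theta_0}=I_N$ and $C(\theta)\Xi_\theta=C$. We change the basis of the state space and put
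$$\bar A_\theta=\Xi_\theta^{-1}A(\theta)\Xi_\theta,\qquad\bar B_\theta=\Xi_\theta^{-1}B(\theta),\qquad\bar K_{\theta,\ell}=K_{\theta,\ell}\circ\Xi_\theta .$$

Let $\varphi$ be the characteristic function of $\mathbf Y_0$, and let $v_\ell$ be $V_n$ with $(\widehat\varphi_n,\ell_n)$ replaced by $(\varphi,\ell)$. By Lemma 3(a), $M_\theta\eta_0$ contributes nothing to $v_\ell$. Hence $v_\ell(\theta)=\Lambda_{X_0}(F_{\theta,\ell}\circ\Xi_\theta)$, and (12) gives
$$v_\ell(\theta)=\Lambda_{L_1}(\bar K_{\theta,\ell}\circ B)-\Lambda_{X_0}\big(x\mapsto\nabla\bar K_{\theta,\ell}(x)(\bar A_\theta-A)x\big). \tag{13}$$
In particular, $v_\ell(\theta_0)=0$ for every $\ell$ and every driver.

By Lemma 3(b), the integrands in (13) and their derivatives in $\theta$ are $O(|x|^2+|x|^3)$. So (13) also defines $v_\infty$. By dominated convergence, $\nabla v_\ell(\theta)$ is continuous in $(\theta,1/\ell)\in\mathcal U\times[0,1]$.

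**Proposition 2.** *Uniformly on $\mathcal U$, $\nabla\Psi_n$ converges in probability to a continuous function. Its value $\mathsf J$ at $\theta_0$ satisfies $|\mathsf Jt|\ge\mathfrak c|t|$ for all $t$.*

*Proof.* **Step 1.** By Lemma 5, $\widehat\varphi_n-\varphi$ and its gradient have mean square $O(1/n)$, uniformly on $\mathbb B$. Their Lipschitz constants are $O_{\mathbb P}(1)$. A net of mesh $n^{-\gamma}$, with $\gamma=1/(m(N+1)+2)$, then gives
$$\sup_{\mathbb B}\big(|\widehat\varphi_n-\varphi|+|\nabla\widehat\varphi_n-\nabla\varphi|\big)=O_{\mathbb P}(n^{-\gamma}). \tag{14}$$
The function $\varphi$ has no zeros. By Lemma 3(c), $V_n-v_{\ell_n}\to0$ in $C^1(\mathcal U)$ in probability, so $\nabla V_n\to\nabla v_\infty$. By the ergodic theorem, $U_n$ converges in $C^1(\mathcal U)$ to
$$U(\theta)=(\mathcal O-\mathcal O_\theta\Xi_\theta)\Gamma_*,\qquad\Gamma_*=(e^{AN}\Gamma_XC^\top,\dots,\Gamma_XC^\top).$$

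**Step 2.** Let $A'$ and $B'$ be the derivatives of $\bar A_\theta$ and $\bar B_\theta$ at $\theta_0$ in the direction $t$. The matrix $\mathcal O_\theta\Xi_\theta$ has the block rows $Ce^{\bar A_\theta j}$. Its first $N$ block rows form an injective matrix, and multiplying them by $e^{\bar A_\theta}$ gives the last $N$. Taking the principal logarithm, we see that $\bar A_\theta$ is a smooth function of $\mathcal O_\theta\Xi_\theta$. Since $\Gamma_*$ has rank $N$ by (B2),
$$|A'|\le\mathfrak C|\partial_tU(\theta_0)|. \tag{15}$$

Next we differentiate (13) for $\ell=\infty$. At $\theta_0$, the form $q$ vanishes on the range of $B$, and the bracket in (6) equals one there. Also, $q(\Xi_\theta\bar B_\theta z)=0$ for all $\theta$. The derivative of $\bar K_{\theta,\infty}(Bz)$ is therefore the quadratic form $-2z^\top B^\top Q_jB'z$. In the second term of (13), the derivative of the integrand is $\nabla K(x)A'x$, which is at most $\mathfrak C|A'||x|^2$ in modulus. With $E=B'\Sigma_0B^\top+B\Sigma_0B'^\top$, the $j$-th component thus satisfies
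$$|\partial_tv_\infty(\theta_0)+\operatorname{tr}(Q_jE)|\le\mathfrak C|A'|. \tag{16}$$

The linear map $t\mapsto(A',(\operatorname{tr}(Q_jE))_j)$ does not depend on $\nu$ and is continuous in $\vartheta_0$. It is also injective. Indeed, suppose that it vanishes at $t$. Then $A'=0$, and (10) gives $E-BSB^\top=AZ+ZA^\top$ with $CZ=0$. By Lemma 1, the derivative of $f$ vanishes in the direction $(t,-S)$, so $t=0$ by (A3). Together with (15) and (16), this proves the claim. ∎

The linearization in the next proof follows the approach of Nickl and Reiß (2012) for functionals of a Lévy measure.

**Proposition 3.** *We have $\sqrt n\,\Psi_n(\theta_0)\overset{\mathcal D}\to\mathcal N(0,\Sigma_\Psi)$ with $\operatorname{tr}\Sigma_\Psi\le\mathfrak C(1+\mu_3)$.*

*Proof.* **Step 1.** Put $\widehat X_k=M\mathbf Y_k=X_k+M\eta_k$. We claim that there is a signed measure $\rho$ with $\int\langle y\rangle^2|\rho|(dy)\le\mathfrak C$ and
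$$\int e^{iu^\top y}\rho(dy)=1/\varphi(M^\top u)$$
on the ball of Lemma 3(c).

Split $\widehat X_0$ as in the proof of Lemma 4(c), and let $\nu_1$ be the Lévy measure of its large jumps. Their law has the convolution inverse $e^{\nu_1(\mathbb R^N)}\sum_k(-\nu_1)^{*k}/k!$, whose weighted norm is at most $\exp(2\int\langle y\rangle^2d\nu_1)\le\mathfrak C$. Every derivative of the reciprocal characteristic function of the remaining part is locally bounded, uniformly in $\nu$. Multiplied by a smooth even cutoff, this reciprocal is the Fourier transform of a function with bounded Schwartz seminorms. The convolution of the two inverses is the required $\rho$.

Define $\psi_\ell(x)=\int F_{\theta_0,\ell}(x+y)\,\rho(dy)$. For $\ell<\infty$,
$$\psi_\ell(x)=\int\widehat F_{\theta_0,\ell}(u)\frac{e^{iu^\top x}}{\varphi(M^\top u)}\,du,\qquad\mathbb E\psi_\ell(\widehat X_0)=F_{\theta_0,\ell}(0)=0 .$$
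By (14), with probability tending to one,
$$\log\widehat\varphi_n=\log\varphi+\frac{\widehat\varphi_n-\varphi}{\varphi}+O(|\widehat\varphi_n-\varphi|^2)\quad\text{on }\mathbb B.$$
Now use $v_{\ell_n}(\theta_0)=0$, Lemma 3(c) and $\mathbb E|\widehat\varphi_n-\varphi|^2=O(1/n)$. This gives
$$V_n(\theta_0)=\frac1{n-N}\sum_{k=1}^{n-N}\psi_{\ell_n}(\widehat X_k)+O_{\mathbb P}(\ell_n^{N+3}/n). \tag{17}$$

**Step 2.** Lemmas 3(b) and 4(a) give, for all $\ell\le\infty$,
$$|\psi_\ell|+|\nabla\psi_\ell|\le\mathfrak C\langle x\rangle w(x)\le\mathfrak C(1+\mathcal E(x)).$$
Using the gradient bound for $|y|\le1$ and Lemma 4(a) for $|y|>1$, we obtain
$$|\psi_\ell(x+y)-\psi_\ell(x)|\le\mathfrak C\big(\langle x\rangle\mathcal E(y)+|y|\,\mathcal E(x)\big). \tag{18}$$
By Lemma 4(b) and (c),
$$\mathbb E\,\mathcal E(e^{Ak}X_0)^2\le\mathfrak Ce^{-\mathfrak ck}+\mathfrak C\int\!\!\int_k^\infty\mathcal E(e^{As}Bz)^2\,ds\,\nu(dz)\le\mathfrak Ce^{-\mathfrak ck}(1+\mu_3).$$

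The Lévy measure of $M\eta_k$ is carried by $\ker C$, where $\mathcal E(x)=|x|$. So the same lemma gives $\mathbb E\,\mathcal E(\widehat X_k)^2\le\mathfrak C(1+\mu_3)$. This bound also holds for $Z_k=\widehat X_k-e^{Ak}X_0$, whose Lévy measure and variance are smaller. Since $Z_k$ and $X_0$ are independent, (18) yields
$$\|\psi_\ell(\widehat X_k)-\psi_\ell(Z_k)\|_2^2\le\mathfrak Ce^{-\mathfrak ck}(1+\mu_3).$$

**Step 3.** By dominated convergence, $\psi_\ell(\widehat X_0)\to\psi_\infty(\widehat X_0)$ in $L^2$. By Step 2, Lemma 5 applies to $\psi_\infty(\widehat X_k)$ and to $(\psi_\ell-\psi_\infty)(\widehat X_k)$, with $\varrho=\mathfrak C\sqrt{1+\mu_3}$. Its variance bound allows us to replace $\psi_{\ell_n}$ by $\psi_\infty$ in (17), with an error $o_{\mathbb P}(n^{-1/2})$.

The summands of $U_n(\theta_0)$ are $(I-\mathcal OM)\eta_k\mathbf Y_{k-N}^\top$. The two random factors are independent and centered, so Lemma 5 applies with $\varrho=\mathfrak C$. The Cramér–Wold device completes the proof. ∎

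### 6.3 Proof of Theorem 3

Compare the value of (7) at $\widetilde\theta_n$ with its value at the net point nearest to $\theta_0$. By Propositions 2 and 3,
$$|\Psi_n(\widetilde\theta_n)|+n^{-1/4}|\widetilde\theta_n-\widehat\theta_n|\le O_{\mathbb P}(n^{-1/2})+n^{-1/4}|\theta_0-\widehat\theta_n| .$$
Since $\widehat\theta_n$ is consistent, so is $\widetilde\theta_n$. The same inequality gives
$$|\Psi_n(\widetilde\theta_n)|\le O_{\mathbb P}(n^{-1/2})+n^{-1/4}|\widetilde\theta_n-\theta_0|.$$
On the other hand, Proposition 2 gives
$$\Psi_n(\widetilde\theta_n)=\Psi_n(\theta_0)+(\mathsf J+o_{\mathbb P}(1))(\widetilde\theta_n-\theta_0).$$
Hence $\widetilde\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2})$.

Now compare with the net point nearest to $\theta_0-\mathsf J^+\Psi_n(\theta_0)$. The penalties in (7) differ by $O_{\mathbb P}(n^{-3/4})$, so
$$|\Psi_n(\theta_0)+\mathsf J(\widetilde\theta_n-\theta_0)|\le\min_t|\Psi_n(\theta_0)+\mathsf Jt|+o_{\mathbb P}(n^{-1/2}).$$
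By Pythagoras' theorem, $\widetilde\theta_n-\theta_0=-\mathsf J^+\Psi_n(\theta_0)+o_{\mathbb P}(n^{-1/2})$. The limit is therefore normal with covariance matrix $\widetilde\Sigma=\mathsf J^+\Sigma_\Psi(\mathsf J^{+})^\top$. Propositions 2 and 3 give $\operatorname{tr}\widetilde\Sigma\le\mathfrak C(1+\mu_3)$. ∎
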